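# Tight Bounds on Iterative Randomized Rounding for Cardinality Constrained Multiple Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doron-Arad, Kulik and Shachnai approximate *Uniform Cardinality Constrained Multiple Knapsack* by a simple procedure: solve the configuration LP, fill $q$ of the $m$ bins by sampling from the solution, and repeat on what is left. Their analysis applies only when $m$ is doubly exponential in the number of iterations. We ask how much the procedure actually loses, and in particular what happens when it fills one bin at a time.

For every fixed cardinality bound $k\ge3$, we show that the worst-case loss is the value of $\Theta((q+\log m)\log(m/q))$ average bins. One bin at a time, the approximation ratio is therefore $1-\Theta(\log^2 m/m)$. For arbitrary $k$ the upper bound grows by at most one logarithmic factor, and it never depends on the number of items. The lower bound holds on instances with no integrality gap. For $k=4$, a variant of it holds whichever optimal LP solutions are used. The same analysis shows that randomized LP diving for bin packing has polylogarithmic additive error, although it never groups or rounds the items.

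## 1 Introduction

In a *separable assignment problem*, items are to be distributed among bins, each with its own packing constraint, so that the assigned value is maximized. The standard tool for these problems is due to Fleischer et al. [11]. It solves a configuration LP once and draws the content of every bin independently from the solution. Items drawn more than once are wasted, and the resulting ratio is $1-\frac1e$.

*Iterative randomized rounding* reduces this waste by drawing only a batch of bins and then solving the LP again. Doron-Arad, Kulik and Shachnai [7] studied it for *Uniform Cardinality Constrained Multiple Knapsack* (CMK). Here items have weights and values, and each of $m$ identical bins may hold at most $k$ items of total weight at most $1$. With batches of $\varepsilon m$ bins, they obtain the expected ratio $1-300\sqrt\varepsilon$ provided that $m>\exp(\exp(\varepsilon^{-30}))$. In terms of $m$, the relative error is about $(\log\log m)^{-1/60}$.

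The most natural batch consists of a single bin. Then no item is ever drawn twice. Still, a sampled bin may leave behind an instance that is harder to pack, and it is not clear how this damage accumulates.

> How much does iterative randomized rounding lose if the LP is solved again after every bin?

An argument based on additive concentration would suggest a loss of about $\sqrt m$ bins. We show that for fixed $k\ge 3$ the answer is $\Theta(\log^2m)$ bins, and we determine the loss for all other batch sizes as well.

### 1.1 Related Work

Iterative randomized rounding of a configuration LP was introduced by Kulik, Mnich and Shachnai [16] for vector bin packing. They also show that it is an asymptotic FPTAS for classic bin packing. The papers [16, 7] are the closest to ours. Both use a *linear structure*, a short list of inequalities that approximately describes which fractional sets of items can be packed.

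Smaller errors are known for algorithms that manipulate the instance. For bin packing, Karmarkar and Karp [15] obtain additive error $O(\log^2\mathrm{OPT})$ by repeated geometric grouping, and Hoberg and Rothvoss [12] obtain $O(\log \mathrm{OPT})$ using discrepancy. Explicit grouping also underlies Jansen's EPTAS for multiple knapsack [13], and the asymptotic FPTAS of Epstein and Levin [9] for bin packing with cardinality constraints.

On the negative side, algorithms confined to the configurations of one LP solution can lose $\Omega(\log n)$ bins on $n$ items [8, 17]. The additive integrality gap of bin packing was recently shown to be unbounded [18, 6], and Ripatti [19] proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$.

Fixing a configuration and re-solving is known in integer programming as *diving*, and it performs very well in experiments [20]. We know of no earlier polylogarithmic worst-case guarantee for a plain diving rule. Re-solving is also known to give small regret in stochastic resource allocation [14, 21], with bounds that depend on the number of types. In our setting all items may be different.

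### 1.2 Our Results

Logarithms are to base $2$, and
$$\kappa=\log(2\min\{k,m\}).$$
The batch size $q$ divides $m$ and is at most $m/2$. Let $V$ be the value returned by iterative randomized rounding (Algorithm 1, which is the algorithm of [7]). Let $F^*\ge \mathrm{OPT}$ be the optimum of the configuration LP.

**Theorem 1.1.** *For every CMK instance and every batch size $q$,*
$$\mathbb E[V]\ \ge\ \left(1-O\!\left(\frac{(q+\kappa\log m)\log(m/q)}{m}\right)\right)F^* .$$

Thus, with $q=1$, expected ratio $1-\delta$ is reached once $m\ge c\,\delta^{-1}\log^3(1/\delta)$ for an absolute constant $c$. The corresponding threshold in [7] is doubly exponential in $1/\delta$.

We call an LP solver *exact* if it always returns an optimal solution.

**Theorem 1.2.** *For all sufficiently large $m$, every batch size $q$ and every $k\ge3$, there are a CMK instance with $F^*=\mathrm{OPT}$ and an exact solver for which*
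$$\mathbb E[V]\ \le\ \left(1-\Omega\!\left(\frac{(q+\log m)\log(m/q)}{m}\right)\right)\mathrm{OPT}.$$
*For $k=4$ there is also an instance on which this inequality holds for every exact solver.*

The two theorems match for every fixed $k\ge3$. They also match for every $k\geq 3$ when $q\ge\log^2m$, where the ratio is $1-\Theta(\varepsilon\log\frac1\varepsilon)$ for $\varepsilon=q/m$. For unbounded $k$ and smaller batches they differ by a factor of at most $\kappa$, and we leave this gap open.

The method extends to the minimization problem, in which all items must be packed.

**Theorem 1.3.** *Consider bin packing with cardinality bound $k$. Let $f$ be the optimum of its configuration LP, and put $m=\max\{2,\lceil f\rceil\}$. Randomized diving (Algorithm 2) uses at most $f+O(\kappa\log^2m)$ bins in expectation. There are classic bin packing instances, with all weights above $1/5$, on which it uses $\mathrm{OPT}+\Omega(\log^2\mathrm{OPT})$ bins in expectation with a suitable exact solver.*

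For weights above $1/5$ one may take $k=4$, so the worst-case additive error on such instances is $\Theta(\log^2\mathrm{OPT})$. Theorem 1.3 does not improve on [12] for classic bin packing. It shows that a rule which looks at nothing but the LP solution comes within a polylogarithmic factor of that error.

### 1.3 Technical Overview

**High Level Analysis.** We work with the dual of the LP. A feasible dual solution assigns a nonnegative *slack* to each configuration. It also has a *gap*, the amount by which its objective exceeds the current LP optimum. Take $q=1$ and suppose that $\ell$ bins remain. Two facts drive the analysis.

* Packing a bin raises the gap by the loss incurred in that step, and lowers it by the slack of the bin.
* The expected slack of the sampled bin is at most the gap divided by $\ell$.

Consider a *phase* in which a small constant fraction of the remaining bins is packed, and take the dual solution that is optimal at its end. Its final gap is zero. So its initial gap plus the loss of the phase, a quantity we call $G$, equals the total slack of the sampled bins. By the second fact, the expected slacks add up to only a small fraction of $G$. The loss can therefore be large only if the sampled slack exceeds its expectation by a large *factor*.

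**Price Structures.** The dual solution depends on the samples, so we need a bound that holds for many dual solutions at once. We show that it suffices to consider prices described by a sequence of polynomial length and small total variation. To decide whether a slack has order $r$, this sequence is needed only to precision $r$. The descriptions at all precisions, each weighted by $r$, have total length $O(\kappa\log m)$. This bounds the loss of a phase, and there are $O(\log m)$ phases.

**The Lower Bound.** We construct many competing dual solutions, each of which can become optimal through one unlucky sample. Every change of the optimal dual solution costs one unit of value. With polynomially many competitors, there are $\Omega(\log m)$ such changes per phase on average.

**Technical Contribution.** The analyses in [16, 7] track a scaled copy of a fixed solution and control additive deviations. The gap recursion above needs only multiplicative deviations. Several of the tools that we combine with it are classical. That nonnegativity yields faster rates is familiar from learning theory [1], as are union bounds weighted by code length [3]. Adaptive dyadic partitions and their encoding come from approximation theory [2, 5]. Section 5 uses a dual form of the shifting argument of [10, 15].

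### 1.4 Organization

Section 2 fixes notation. Section 3 states the algorithm and the main lemmas. Section 4 proves Theorem 1.1, using a structural lemma whose proof is in Section 5. Theorem 1.2 is proved in Section 6, and Theorem 1.3 in Section 7.

## 2 Preliminaries

An instance has items $I$, weights $w:I\to[0,1]$, values $v:I\to\mathbb R_{\ge0}$, a number of bins $m\ge2$ and a cardinality bound $k$. For a function or vector $p$ on the items, we write $p(A)=\sum_{i\in A}p_i$. We also write $x^+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$.

A *configuration* is a set $C\subseteq I$ with $w(C)\le1$ and $|C|\le k$, and $\mathcal C$ denotes the family of all configurations. A solution consists of $m$ configurations, and its value is that of their union. The *size* of an item is $\sigma_i=\max\{w(i),1/k\}$. Every configuration has size at most $2$, and every set of size at most $1$ is a configuration.

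For $S\subseteq I$ and $\ell\in\mathbb N$, the program $\mathrm{LP}(S,\ell)$ has a variable $x_C\ge0$ for each configuration $C\subseteq S$:
$$\max\ v(x)=\sum_C x_Cv(C)\qquad\text{s.t.}\qquad \sum_Cx_C=\ell,\qquad \sum_{C\ni i}x_C\le1\quad\forall i\in S .$$
Its optimum is $F(S,\ell)$, and $F^*=F(I,m)$. A $(1-\varepsilon)$-approximate solution can be found in time polynomial in the input size and $1/\varepsilon$ (see [7, Lemma 3.1], based on [11, 4]).

**Definition 2.1.** A *price system* is a pair $(\lambda,p)$ with $p\in\mathbb R^I_{\ge0}$ and $p(C)\le\lambda$ for all $C\in\mathcal C$. Its *bound* and its *slack* are
$$D(S,\ell)=\lambda\ell+\sum_{i\in S}(v(i)-p_i)^+,\qquad s(C)=\lambda-\sum_{i\in C}\min\{v(i),p_i\}.$$

We have $0\le s(C)\le\lambda$. Since $s(C)=\lambda+\sum_{i\in C}(v(i)-p_i)^+-v(C)$, every solution $x$ of $\mathrm{LP}(S,\ell)$ satisfies
$$\sum_Cx_C\,s(C)\le D(S,\ell)-v(x).\tag{1}$$
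In particular, $D(S,\ell)\ge F(S,\ell)$.

## 3 The Algorithm

> **Algorithm 1: Iterative Randomized Rounding** [7]
>
> Let $\varepsilon=q/m$ and $S_0=I$. For $t=0,\dots,\varepsilon^{-1}-1$:
> 1. Put $\ell_t=m-tq$ and compute a $(1-\varepsilon)$-approximate solution $x^t$ of $\mathrm{LP}(S_t,\ell_t)$.
> 2. Draw $R^t_1,\dots,R^t_q$ independently from the distribution $x^t/\ell_t$.
> 3. Put $Q_t=\bigcup_jR^t_j$ and $S_{t+1}=S_t\setminus Q_t$.
>
> Return all the sampled configurations.

The running time is polynomial for every $q$. Our upper bound allows $x^t$ to depend on the history in an arbitrary way.

For the proof of Theorem 1.1 we may assume $F^*>0$, and we scale the values so that $F^*=m$. Define
$$F_t=F(S_t,\ell_t),\qquad L_t=F^*-v(I\setminus S_t)-F_t,\qquad \Gamma_t=\sum_{j}v(R^t_j)-v(Q_t).$$
Here $L_t$ is the *loss* so far, and $\Gamma_t$ is the value wasted on repeated items in iteration $t$. We have $L_0=0$ and $L_{1/\varepsilon}=F^*-V$.

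**Main Lemmas.** The first lemma says that the LP value per remaining bin stays bounded in expectation.

**Lemma 3.1.** *The sequence $L_t$ is nondecreasing. For every $t<1/\varepsilon$ we have $\mathbb E[F_t]\le5\ell_t$ and $\mathbb E[\Gamma_t]\le3q^2/\ell_t$.*

Next we single out a restricted family of price systems.

**Definition 3.2.** A *price structure of depth $d$* consists of a vector $\omega\in\mathbb R^I_{\ge0}$, with $\omega(C)\le1$ for all $C\in\mathcal C$, and a map $\mathrm{cell}:I\to[2^d]$. A price system $(\lambda,p)$ is *$\Lambda$-tame* if $\lambda\le\Lambda$ and $p_i=\omega_iz_{\mathrm{cell}(i)}$ for some $z\in[0,\Lambda]^{2^d}$ with $\sum_j|z_{j+1}-z_j|\le8\kappa\Lambda$.

One price structure, fixed in advance, approximates the dual optima of all the LPs that the algorithm may encounter.

**Lemma 3.3.** *Every instance has a price structure of depth $O(\log m)$ with the following property. Let $S\subseteq I$, $0\le\lambda_0\le m$ and $\pi\in\mathbb R^S_{\ge0}$, and suppose that*

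1. *$\pi_i\le v(i)$ for all $i\in S$, and $\pi(C)\le\lambda_0$ for all configurations $C\subseteq S$;*
2. *the set $U=(I\setminus S)\cup\{i\in S:\pi_i<v(i)\}$ has size $\sigma(U)\le2m$.*

*Then there is a $(4\lambda_0+1)$-tame price system $(\lambda,p)$ with*
$$\lambda=\lambda_0+\frac{3\lambda_0+1}{m}\qquad\text{and}\qquad\sum_{i\in S}(\pi_i-p_i)^+=O(\kappa\lambda_0).$$

From now on, tameness refers to this structure. Tame price systems obey a uniform multiplicative concentration bound.

**Lemma 3.4.** *Fix $\Lambda>0$ and $n\le m$. Let $R_1,\dots,R_n$ be random configurations, and let $\mu_j$ be the distribution of $R_j$ conditioned on the history before it is drawn. With probability at least $1-m^{-3}$, every $\Lambda$-tame price system satisfies*
$$\sum_{j=1}^ns(R_j)\le16\sum_{j=1}^n\sum_{C}\mu_j(C)s(C)+O(\Lambda\kappa\log m).$$

Together, these lemmas bound the loss of a phase.

**Lemma 3.5.** *If $a<b<1/\varepsilon$ and $\sum_{t=a}^{b-1}q/\ell_t\le\frac1{32}$, then $\mathbb E[L_b-L_a]=O(q+\kappa\log m)$.*

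## 4 The Analysis

### 4.1 Concentration Bounds

*Proof of Lemma 3.4.* Dividing values and prices by $\Lambda$, we may assume $\Lambda=1$. Let $H=\lceil\log m\rceil$, and let $r$ range over $2^{-1},\dots,2^{-H}$. We first describe each tame price system, given by $(\lambda,z)$, at each precision $r$.

For a dyadic interval $J\subseteq[2^d]$, put $\mathrm{osc}(J)=\max_Jz-\min_Jz$. Start from $[2^d]$ and recursively halve every interval with $\mathrm{osc}(J)>r/8$. Let $n_r$ be the number of intervals that are halved. The oscillations of the dyadic intervals of any one length sum to at most $8\kappa$, so
$$\sum_r r\,n_r\le\sum_J\ \sum_{r<8\,\mathrm{osc}(J)}r\le16\sum_J\mathrm{osc}(J)\le128\kappa d.\tag{2}$$

On each leaf of this tree, replace $z$ by its first entry in the leaf, rounded down to a multiple of $r/8$. Round $\lambda$ down in the same way. Let $\tilde s$ be given by the formula for the slack, applied to the rounded data. Since $\omega(C)\le1$, we have $|\tilde s(C)-s(C)|\le r/2$ for every $C$. The set $E_r=\{C:\tilde s(C)\ge3r/2\}$ therefore satisfies
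$$\{C:s(C)\ge2r\}\subseteq E_r\subseteq\{C:s(C)\ge r\}.$$
As $0\le s(C)\le1$, it follows that
$$s(C)\le\frac2m+4\sum_rr\,\mathbb 1_{C\in E_r}\qquad\text{and}\qquad\sum_rr\,\mathbb 1_{C\in E_r}\le2s(C).\tag{3}$$

We encode $E_r$ by a binary word $y_r$. The word first lists the shape of the tree in preorder, using $2n_r+1$ bits. It then lists the rounded $\lambda$, the value of the first leaf, and the differences between consecutive leaves. These numbers are written in signed unary, in units of $r/8$. For fixed $r$ this is a prefix-free code, and $|y_r|=O(n_r+\kappa/r)$. By (2),
$$\sum_r r\,|y_r|=O(\kappa d+\kappa H)=O(\kappa\log m).\tag{4}$$

Now fix $E\subseteq\mathcal C$. Since $1+(e-1)x\le e^{2x}$ for $x\ge0$, the process $\exp\big(\sum_{j\le t}(\mathbb 1_{R_j\in E}-2\mu_j(E))\big)$ is a supermartingale. Let $E$ be the set encoded by a word $y$. By Markov's inequality, the bound
$$\sum_j\mathbb 1_{R_j\in E}\le2\sum_j\mu_j(E)+|y|+\ln(Hm^3)\tag{5}$$
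fails with probability at most $2^{-|y|}/(Hm^3)$. By Kraft's inequality, with probability at least $1-m^{-3}$ it holds for all precisions and all code words.

On this event, multiply (5) for $E_r$ by $4r$ and sum over $r$. The lemma follows from (3) and (4). ∎

### 4.2 The Proof of Lemma 3.1

Make $R^t_1,\dots,R^t_q$ disjoint and add them to an optimal solution of $\mathrm{LP}(S_{t+1},\ell_{t+1})$. This shows that $F_t\ge v(Q_t)+F_{t+1}$, which is the same as $L_{t+1}\ge L_t$.

Condition on the history up to the choice of $x^t$, and put $n=\ell_t/q\le1/\varepsilon$. An item with coverage $y\le1$ lies in $\binom q2(y/\ell_t)^2\le y/(2n^2)$ pairs of samples in expectation. Hence
$$\mathbb E[\Gamma_t]\le\frac{v(x^t)}{2n^2},\qquad \mathbb E[v(Q_t)]\ge\left(\frac1n-\frac1{2n^2}\right)(1-\varepsilon)F_t\ge\left(\frac1n-\frac3{2n^2}\right)F_t .$$
For $n\ge2$ this gives
$$\mathbb E\left[\frac{F_{t+1}}{\ell_{t+1}}\right]\le\left(1+\frac{3}{2n(n-1)}\right)\frac{F_t}{\ell_t}.$$
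The product of these factors over all $n\ge2$ is at most $e^{3/2}<5$, and $F_0/\ell_0=1$. So unconditionally $\mathbb E[F_t]\le5\ell_t$, and therefore $\mathbb E[\Gamma_t]\le5\ell_t/(2n^2)\le3q^2/\ell_t$. ∎

### 4.3 The Proof of Lemma 3.5

We first choose a price system that is nearly optimal at time $b$. The dual of $\mathrm{LP}(S_b,\ell_b)$ minimizes $\lambda_0\ell_b+y(S_b)$ subject to $y\ge0$ and $\lambda_0+y(C)\ge v(C)$ for all configurations $C\subseteq S_b$. Configurations are closed under taking subsets, so some optimal solution has $y\le v$. Put $\pi=v-y$ on $S_b$.

Then $0\le\lambda_0\le F_b/\ell_b\le m$, and the first condition of Lemma 3.3 holds. The items outside $S_b$ are covered by $m-\ell_b$ configurations. By complementary slackness, the items with $\pi_i<v(i)$ are fully covered by an optimal primal solution, which has mass $\ell_b$. Hence $\sigma(U)\le2m$.

Let $(\lambda,p)$ be the price system given by Lemma 3.3, and let $\Lambda$ be the least power of two that is at least $4\lambda_0+1$. Then $(\lambda,p)$ is $\Lambda$-tame. There are $O(\log m)$ possible values of $\Lambda$, and $\mathbb E[\Lambda]\le8\,\mathbb E[F_b/\ell_b]+2=O(1)$.

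For $a\le t\le b$, define the *gap* $g_t=D(S_t,\ell_t)-F_t\ge0$. Since $(v(i)-p_i)^+\le y_i+(\pi_i-p_i)^+$,
$$g_b\le(\lambda-\lambda_0)\ell_b+\sum_{i\in S_b}(\pi_i-p_i)^+=O(\kappa\Lambda).\tag{6}$$

We now follow the gap through the phase. Let $\delta_t=q\lambda-\sum_{i\in Q_t}\min\{v(i),p_i\}$. The set $Q_t$ is a union of $q$ configurations, and $\min\{v(i),p_i\}\le v(i)$. Hence
$$0\le\delta_t\le\sum_js(R^t_j)+\Gamma_t.$$
In iteration $t$ the bound $D$ decreases by $v(Q_t)+\delta_t$, and the LP optimum decreases by $v(Q_t)+L_{t+1}-L_t$. Therefore
$$g_{t+1}-g_t=L_{t+1}-L_t-\delta_t.$$
Put $G=g_a+L_b-L_a$. Summing the last identity, and using that $L_t$ is nondecreasing, we obtain
$$g_t\le G\quad(a\le t\le b),\qquad G\le g_b+\sum_{t=a}^{b-1}\Gamma_t+\sum_{t=a}^{b-1}\sum_js(R^t_j).\tag{7}$$

By (1), the mean slack under the distribution $x^t/\ell_t$ is at most $(g_t+\varepsilon F_t)/\ell_t$. Apply Lemma 3.4 to the samples of the phase, once for each possible value of $\Lambda$. With probability $1-O(m^{-3}\log m)$,
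$$\sum_{t,j}s(R^t_j)\le16\sum_t\frac q{\ell_t}(G+\varepsilon F_t)+O(\Lambda\kappa\log m)\le\frac G2+16\sum_t\frac{q\,\varepsilon F_t}{\ell_t}+O(\Lambda\kappa\log m).$$
On this event, (6) and (7) give
$$L_b-L_a\le G\le2\sum_t\Gamma_t+32\sum_t\frac{q\,\varepsilon F_t}{\ell_t}+O(\Lambda\kappa\log m).$$
Lemma 3.1 gives $\mathbb E[\varepsilon F_t]\le5q$, so the right-hand side has expectation $O(q+\kappa\log m)$. Outside the event we have $L_b-L_a\le m$, which contributes $O(1)$. ∎

### 4.4 Approximation Ratio

*Proof of Theorem 1.1.* Whenever $n\ge64$ iterations remain, let the next $\lfloor n/64\rfloor$ of them form a phase. Within the phase $q/\ell_t\le2/n$, so Lemma 3.5 applies. There are $O(\log(m/q))$ phases.

Let $t$ be the first time at which fewer than $64$ iterations remain. The loss after time $t$ is at most $F_t$, and $\mathbb E[F_t]=O(q)$. Altogether,
$$F^*-\mathbb E[V]=O\big((q+\kappa\log m)\log(m/q)\big).$$
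Since $F^*=m$, the theorem follows. ∎

## 5 Price Structure

We now prove Lemma 3.3. Order the items by nondecreasing weight, breaking ties in a fixed way.

### 5.1 Classes and Cells

The *middle class* is $J_*=\{i:m/k<w(i)\le1/m\}$. For integers $c\ge0$, let
$$J_c=\{i\notin J_*:2^{-c-1}<\sigma_i\le2^{-c}\},\qquad K_c=2^{c+2},\qquad\gamma_c=\frac1{mK_c}.$$
Sizes are at least $1/k$, and outside $J_*$ they lie in $(1/m,1]\cup[1/k,m/k]$. So there are at most $4\kappa$ nonempty classes, including $J_*$. A configuration contains at most $K_c$ items of $J_c$, and any $2^c$ items of $J_c$ form a configuration.

Put $\omega_i=1/K_c$ on $J_c$ and $\omega_i=w(i)/2$ on $J_*$. Then $\omega_i\le\sigma_i/2$, so $\omega(C)\le1$ for every configuration $C$.

The *levels* of $J_c$ are $\gamma_c,2\gamma_c,\dots,4m^2\gamma_c$. For each level $a$, list the items of $V_a=\{i\in J_c:v(i)\ge a\}$ in order. *Mark* those of ranks $K_c,2K_c,\dots,(m+1)K_c$, as far as they exist. Cut $J_c$ into cells immediately before each marked item. The middle class forms a single cell.

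Number the cells class by class, and in order within each class. There are $O(\kappa m^3)$ cells, so we can take $d=O(\log m)$. This construction depends only on the instance. For the rest of the section, fix $S$, $\lambda_0$ and $\pi$ as in the lemma.

### 5.2 Prices in the Classes $J_c$

For $i\in J_c$, consider the items $j\in S\cap J_c$ up to and including the first item of the cell of $i$. Let $p'_i$ be the $K_c$-th largest of their prices $\pi_j$, or $0$ if there are fewer than $K_c$ of them. Put
$$p_i=p_i'+\gamma_c.$$
Any $K_c$ items of $S\cap J_c$ split into four configurations, so their total price under $\pi$ is at most $4\lambda_0$. Consequently $p_i/\omega_i\le4\lambda_0+1$. This ratio is constant on each cell and nondecreasing along $J_c$.

**Claim 5.1.** $\sum_{i\in S\cap J_c}(\pi_i-p_i)^+\le8\lambda_0$.

*Proof.* For a positive multiple $a$ of $\gamma_c$, let $Y_a=\{i\in S\cap J_c:\pi_i\ge a\}$. We show that
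$$|\{i\in Y_a:p_i'<a\}|\le2\min\{K_c,|Y_a|\}.\tag{8}$$
This is clear if $|Y_a|<K_c$. Otherwise $a\le4\lambda_0/K_c\le4m^2\gamma_c$, so $a$ is a level.

We have $Y_a\subseteq V_a$ and $V_a\setminus Y_a\subseteq U$. Since $\sigma(U)\le2m$, the set $U$ has at most $mK_c$ items in $J_c$. The $K_c$-th item of $Y_a$ therefore has rank at most $(m+1)K_c$ in $V_a$. Round this rank up to a multiple $h$ of $K_c$. If $V_a$ has an item of rank $h$, that item is marked, so all items of $J_c$ from it onwards have $p'_i\ge a$. Fewer than $2K_c$ items of $Y_a$ have rank below $h$ in $V_a$. This proves (8).

The quantity $(\pi_i-p_i'-\gamma_c)^+$ is at most $\gamma_c$ times the number of multiples of $\gamma_c$ in $(p'_i,\pi_i]$. By (8), the sum in the claim is at most $2\gamma_c\sum_a\min\{K_c,|Y_a|\}$. This is at most twice the sum of the $K_c$ largest prices $\pi_i$ in $S\cap J_c$, and hence at most $8\lambda_0$. ∎

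### 5.3 Prices in the Middle Class

Sort $S\cap J_*$ by nonincreasing $\pi_i/w(i)$. Let $Z$ be the shortest prefix of weight at least $1$, and let $\rho$ be the ratio $\pi_i/w(i)$ of its last item. If there is no such prefix, let $Z=S\cap J_*$ and $\rho=0$. Put $p_i=\rho\,w(i)$ for all $i\in J_*$.

A subset of $J_*$ of weight at most $1$ has at most $k/m$ items, so it is a configuration. Thus $Z$ is a union of two configurations, and $\rho\le\pi(Z)\le2\lambda_0$. It follows that $p_i/\omega_i\le4\lambda_0$ on $J_*$, and that
$$\sum_{i\in S\cap J_*}(\pi_i-p_i)^+\le\pi(Z)\le2\lambda_0.\tag{9}$$

### 5.4 Feasibility

Let $C\in\mathcal C$. We turn it into a subset $C'$ of $S$.

Each $i\in C\cap J_c$ with $p_i'>0$ has at least $K_c$ possible substitutes: items $j\in S\cap J_c$ with $w(j)\le w(i)$ and $\pi_j\ge p'_i$. Since $|C\cap J_c|\le K_c$, we can choose distinct substitutes greedily. Items with $p'_i=0$ are dropped.

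If $\rho=0$, we drop $C\cap J_*$. Otherwise we replace it by the longest prefix of $Z$ whose weight is at most $W=w(C\cap J_*)$. This prefix has at most $k/m$ items and price at least $\rho(W-1/m)$.

The resulting set $C'\subseteq S$ has weight at most $1$ and at most $(1+1/m)k$ items. Its $k$ most expensive items form a configuration, so $\pi(C')\le(1+1/m)\lambda_0$. The terms $\gamma_c$ contribute at most $\omega(C)/m\le1/m$ to $p(C)$. Therefore
$$p(C)\le\pi(C')+\frac{\rho+1}m\le\lambda_0+\frac{3\lambda_0+1}m=\lambda .$$

So $(\lambda,p)$ is a price system. The sequence $z$ of the ratios $p_i/\omega_i$ lies in $[0,4\lambda_0+1]$ and consists of at most $4\kappa$ monotone pieces. (Unused cells repeat the last entry.) Hence the price system is $(4\lambda_0+1)$-tame. Claim 5.1 and (9) give the remaining bound of Lemma 3.3. ∎

## 6 Lower Bounds

### 6.1 Large Batches

Suppose that $q\ge\log m$. Take $m$ items of weight $1$ with distinct values in $[1,2]$. Then $F^*=\mathrm{OPT}\le2m$.

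With $\ell$ bins left, the unique LP optimum selects the $\ell$ most valuable remaining items. By inclusion–exclusion, the expected number of distinct items in a batch is at most
$$q-\frac{\binom q2}{\ell}+\frac{\binom q3}{\ell^2}\le q-\frac{q(q-1)}{3\ell}.$$
Summing over $\ell=q,2q,\dots,m$, we find that at least $\frac{q-1}3\ln\frac mq$ items remain unpacked in expectation. This proves Theorem 1.2 for $q\ge\log m$.

In the rest of this section $q<\log m$, and we must exhibit a loss of $\Omega(\log^2m)$ bins.

### 6.2 The Instance

Let $N$ be the largest even integer with $N^{15}\le m$. Put $M=N^3$ and $\delta=3^{-N}/100$. For $j\in[N]$, let $a_j=0.22+3^j\delta$. There are three kinds of items.

* *Large items of type $j$* have weight $1-2a_j$ and value $6$. There are $N^2$ of each type.
* *Small items of type $j$* have weight $a_j$ and value $2$. There are $2N^2+1$ of them if $j$ is odd, $2N^2-1$ if $j<N$ is even, and $8m$ if $j=N$.
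* There are $2m$ *fillers*, of weight $1$ and value $8$.

A bin holds a filler, or at most four small items, or one large item with at most two small items. A large item fits with any single small item. A large item of type $j$ fits with two small items exactly when both have type at most $j$.

For a set $A$ of items and $j\in[N]$, let $c_j(A)$ be the number of small items of type less than $j$ in $A$, plus twice the number of large items of type at least $j$. Define
$$s_j(C)=8+c_j(C)-v(C).$$
The only configurations of value above $8$ consist of a large item and two small items. They have value $10$ and $c_j(C)\ge2$. Hence $s_j(C)\ge0$ for all configurations.

The following patterns will be used.

* $T_j$ consists of a large item of type $j$ and two small items of type $j$.
* For $j\ge2$, $P_j$ consists of a large item of type $j$ and two small items of type $j-1$.
* $P_1$ consists of a large item of type $1$ and one small item of type $N$.
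* A *background* configuration is a filler, or four small items of type $N$.

We have $s_j(P_j)=2$, and $s_j$ vanishes on all the other patterns.

One can pack every large item with two small items. To do so, for each odd $j$ put the extra small item of type $j$ with a large item of type $j+1$. Using fillers in the other bins gives value $8m+2M$.

**Counters.** Let $X_j$ start at $2M-c_j(I)$, which is $0$ for odd $j$ and $-1$ for even $j$. Increase $X_j$ by $2$ whenever a bin of pattern $P_j$ is packed. Write
$$X^*=\max_jX_j,\qquad g_j=X^*-X_j.$$
We consider the execution only as long as it packs the patterns above and each iteration contains at most one non-background sample.

Take any continuation of such an execution. Make its $m$ bins disjoint, keeping intact the non-background bins packed so far. Summing the definition of $s_j$ over the bins gives $V\le8m+c_j(I)-\sum_Cs_j(C)\le8m+2M-X_j$. Therefore
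$$V\le8m+2M-X^*.\tag{10}$$

**Optimal LP solutions.** Let $(S,\ell)$ be the current state. Let $A_j$ and $B_j$ be the numbers of small and large items of type $j$ in $S$. Put $B=\sum_jB_j$ and $W_j=c_j(S)$.

The sum $W_j+X_j$ does not depend on $j$. This holds initially, and each pattern preserves it. Thus $g_j=W_j-\min_iW_i$, and $A_j=2B_j-g_j+g_{j+1}$ for $j<N$. Every solution $x$ of $\mathrm{LP}(S,\ell)$ satisfies
$$0\le\sum_Cx_Cs_j(C)\le8\ell+W_j-v(x).\tag{11}$$

Call the state *regular* if $\ell\ge M$, and $B_j\ge N/2$ and $g_j\le N/2$ for all $j$. In a regular state, the *canonical solution* gives mass $g_j/2$ to $P_j$, mass $B_j-g_j/2$ to $T_j$, and mass $\ell-B$ to fillers. Each mass is spread uniformly over the configurations of its pattern.

This solution covers every large item, and every small item of type less than $N$, exactly once. The other items are plentiful, so it is feasible. Its value is $8\ell+2B-g_1=8\ell+\min_iW_i$, so it is optimal by (11). Applied to the initial state, this shows that $F^*=\mathrm{OPT}=8m+2M$.

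Our solver returns the canonical solution in regular states, and any optimal solution otherwise.

### 6.3 The Race Between the Counters

Ignoring background samples, the pair $(X,(B_j)_j)$ follows a Markov chain. With probability $g_j/(2B)$, a step decreases $B_j$ by $1$ and increases $X_j$ by $2$. With probability $(B_j-g_j/2)/B$, it only decreases $B_j$ by $1$. Put
$$L^*=\lfloor(\ln N)^2/8\rfloor.$$

**Lemma 6.1.** *With probability $1-o(1)$ as $N\to\infty$, the chain reaches $X^*=L^*$, and until then $B_j\ge N/2$ and $g_j\le N/2$ for all $j$.*

*Proof.* We pass to continuous time. Let $\Pi_1,\dots,\Pi_N$ be independent Poisson point processes of unit intensity on $[0,\infty)^2$. At a point $(t,\xi)\in\Pi_j$, decrease $B_j$ by $1$ if $\xi\le B_j$, and increase $X_j$ by $2$ if $\xi\le g_j/2$. As long as $g_j/2\le B_j$ for all $j$, the successive states follow the chain.

At time $\ln N$, each $B_j$ is binomial with parameters $N^2$ and $1/N$. By the Chernoff bound, with probability $1-o(1)$ all of them are still at least $N/2$. The maximum $X^*$ grows in unit steps, and until it reaches $L^*$ we have $g_j\le L^*+1\le N/2$. It remains to show that $X^*\ge L^*$ at time $\ln N$.

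Let $\alpha=(\ln N)/8$. We define auxiliary counters $Y_j$ that chase the deterministic barrier $\lfloor\alpha t\rfloor$. Start with $Y_j=X_j$, and put
$$n_j=\left\lceil\frac{\lfloor\alpha t\rfloor-Y_j}2\right\rceil\ge0.$$
At a point $(t,\xi)\in\Pi_j$, increase $Y_j$ by $2$ if $\xi\le n_j/2$. The processes $Y_1,\dots,Y_N$ are independent.

We may view $n_j$ as a number of tokens. A token is created at time $x/\alpha$ for each integer $x\ge0$ whose parity differs from that of $Y_j$. Each token disappears independently at rate $1/2$.

Fix an integer $0\le x<L^*$, and one of the $N/2$ indices $j$ with $Y_j\equiv x+1\pmod2$. Just before time $(x+1)/\alpha$, we have $Y_j=x+1$ exactly when all tokens created so far have disappeared. These tokens were created $1/\alpha,3/\alpha,\dots$ time units earlier. The probability of this event is therefore at least
$$\prod_{i\ge1}\left(1-e^{-i/(2\alpha)}\right)\ge\exp\left(\int_0^\infty\ln\left(1-e^{-u/(2\alpha)}\right)du\right)=e^{-\pi^2\alpha/3}\ge N^{-1/2}.$$
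By independence and a union bound, the following holds with probability at least $1-L^*e^{-\sqrt N/2}$: for every $x<L^*$, some $Y_j$ equals $x+1$ at time $(x+1)/\alpha$.

Assume this event. We show by induction on $x\le L^*$ that at time $x/\alpha$ we have $X^*\ge x$ and $X_j\ge Y_j$ for all $j$. This holds for $x=0$. Consider a jump of $Y_j$ between times $x/\alpha$ and $(x+1)/\alpha$.

* If $X_j>Y_j$ before the jump, then $X_j\ge Y_j+2$ by parity.
* If $X_j=Y_j$ before the jump, then $g_j\ge x-Y_j\ge2n_j-1\ge n_j$, so $X_j$ jumps as well.

In both cases $X_j\ge Y_j$ is preserved. Hence $X^*\ge x+1$ at time $(x+1)/\alpha$. Since $L^*/\alpha\le\ln N$, the lemma follows. ∎

We now return to batches. In a regular state each sample is non-background with probability $B/\ell$, and conditioned on this it is distributed as a step of the chain. So the algorithm can be coupled with the chain until some iteration has two non-background samples. We stop the coupling when $X^*=L^*$. Apart from the failure event of Lemma 6.1, two things can go wrong before that.

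*An iteration with $\ell\ge m/M$ has two non-background samples.* This has probability at most $\frac mq\cdot q^2(M^2/m)^2=qM^4/m=o(1)$.

*The number of remaining bins falls below $m/M$, with all earlier states regular and at least $N^2/2$ large items left.* In a regular state, a large item survives the iteration with probability $(1-1/\ell)^q\le e^{-q/\ell}$. The sum of $q/\ell_t$ over the iterations with $\ell_t\ge m/M$ is at least $\ln(M/2)$. So the expected number of large items that survive such a run is at most $2$. By Markov's inequality, the event has probability at most $4/N^2$.

Since $m/M\ge M$, we conclude that $X^*$ reaches $L^*=\Omega(\log^2m)$ with probability $1-o(1)$. By (10), $\mathrm{OPT}-\mathbb E[V]=\Omega(\log^2m)$, while $\mathrm{OPT}\le10m$. This proves the first statement of Theorem 1.2.

### 6.4 Forcing the Solver

Let $k=4$. Choose $\beta_j=3^j\eta$ for $2\le j\le N$ and $\beta_1=2\beta_N$, where $\eta>0$ is so small that $\sum_j\beta_j\le1/(4m)$. For each $2\le j\le N$, add $8m$ *bonus items of type $j$*, of weight $4\cdot3^{j-1}\delta$ and value $2\beta_j$.

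The bonus items in any solution have total value at most $1$. Let $b(C)$ be the value of the bonus items in $C$, and let $v_0=v-b$. We evaluate $s_j$ on the original items of $C$ only.

Extend $P_j$ for $j\ge2$ by one bonus item of type $j$, which fits exactly. Extend $P_1$ by two bonus items of type $N$.

**Claim 6.2.** *Every configuration satisfies $b(C)\le\sum_j\beta_js_j(C)$. Equality holds exactly for background configurations, the patterns $T_j$, and the extended patterns $P_j$.*

*Proof.* A bonus item has value at most $\beta_1$, and none fits with a filler. We go through the other possibilities for the original items of $C$.

*There are $r$ small items and no large item.* Then $s_1=2(4-r)$ and $b\le(4-r)\beta_1$. Equality requires $r=4$ and $s_N=0$, which is a background configuration.

*There is a large item and no small item.* Then $s_1=4$ and $b\le3\beta_1$.

*There is a large item and one small item.* Then $s_1=2$ and $b\le2\beta_1$. Equality requires two bonus items of type $N$ and $s_2=s_N=0$. This is the extended $P_1$.

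*There is a large item of type $j$, with small items of types $i,i'$.* The right-hand side is $\sum_{i<t\le j}\beta_t+\sum_{i'<t\le j}\beta_t$. There is at most one bonus item, and the room for it is $(2\cdot3^j-3^i-3^{i'})\delta$.

* If $i=i'=j$, both sides are zero.
* If exactly one of $i,i'$ equals $j$, any bonus item has type less than $j$, so $b<\beta_j$.
* If $i,i'<j$, any bonus item has type at most $j$, so $b\le2\beta_j$. Equality with the right-hand side holds only for the extended $P_j$. ∎

Consider a regular state. By the claim and by (11) applied to $v_0$, every LP solution satisfies
$$v(x)\le v_0(x)+\sum_j\beta_j\big(8\ell+W_j-v_0(x)\big)\le8\ell+\min_iW_i+\sum_j\beta_jg_j.$$
The second inequality uses $\sum_j\beta_j<1$ and $v_0(x)\le8\ell+\min_iW_i$.

The canonical solution with extended patterns attains this bound. So every optimal solution attains equality throughout. It then uses only the patterns of Claim 6.2, and $\sum_Cx_Cs_j(C)=g_j$, so it gives mass $g_j/2$ to $P_j$. Equality in (11) for $j=1$ shows that it covers every large item fully, so it gives mass $B_j-g_j/2$ to $T_j$.

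These are the only properties of the solver used in Section 6.3. The bound (10) increases by at most $1$, and the second statement of Theorem 1.2 follows. ∎

## 7 Bin Packing

For $S\subseteq I$, let $f(S)$ be the minimum of $\|x\|=\sum_Cx_C$ over all nonnegative combinations $x$ of configurations $C\subseteq S$ that cover each item of $S$ exactly once.

> **Algorithm 2: Randomized Diving**
>
> Let $S=I$. While $S$ is not a configuration:
> 1. Compute such a cover $x$ of $S$ with $\|x\|\le f(S)+1$.
> 2. Draw $R$ from the distribution $x/\|x\|$, pack it in a new bin, and put $S\leftarrow S\setminus R$.
>
> Pack $S$ in one more bin.

Step 1 takes polynomial time by the ellipsoid method with approximate separation [15], using the FPTAS of [4] for knapsack with a cardinality constraint. We will use the inequalities $f(S)-1\le f(S\setminus R)\le f(S)$ and $\sigma(S)\le2f(S)$.

### 7.1 The Upper Bound

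We start with a crude estimate. From a state $S$ with $f(S)=\varphi\ge1$, each later step packs each remaining item with probability at least $1/(\varphi+1)$. The loop ends once the remaining size is at most $1$. So it lasts more than $t$ further steps with probability at most $2\varphi e^{-t/(\varphi+1)}$. The expected number of further bins is thus $O(\varphi\log(2\varphi))$.

Now consider a phase that starts at $S_0$ with $\varphi=f(S_0)\ge64$ and lasts $n=\lfloor\varphi/64\rfloor$ steps. Let $R_1,\dots,R_n$ be its samples and $S_1,\dots,S_n$ its states. The loss $L_t=t+f(S_t)-\varphi$ is nondecreasing, and $f(S_t)\ge\varphi/2$ throughout the phase.

By duality, there is $\pi\ge0$ with $\pi(S_n)=f(S_n)$ and $\pi(C)\le1$ for all configurations $C\subseteq S_n$. Give all items value $1$. Since $\sigma(I)\le2m$, Lemma 3.3 applies with $\lambda_0=1$. It yields a $5$-tame price system with $\lambda=1+4/m$.

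Put $u_i=\min\{1,p_i\}$, so that $s(C)=\lambda-u(C)$. Define the gap $g_t=\lambda f(S_t)-u(S_t)\ge0$. Then $g_n=O(\kappa)$, and
$$g_t=g_0+\lambda L_t-\sum_{j\le t}s(R_j).$$
With $G=g_0+\lambda L_n$, we get $g_t\le G$ for all $t$, and $G=g_n+\sum_js(R_j)$. The mean slack of the distribution used in state $S_t$ is
$$\frac{\lambda\|x\|-u(S_t)}{\|x\|}\le\frac{2(G+\lambda)}{\varphi}.$$
By Lemma 3.4, with probability at least $1-m^{-3}$ we have $G\le(G+\lambda)/2+O(\kappa\log m)$. In that case $L_n\le\Delta$, where $\Delta\ge1$ is a fixed bound of order $\kappa\log m$, and we call the phase *successful*.

Run phases as long as $f(S)\ge256\Delta$. A successful phase reduces $f(S)$ by at least a $1/128$ fraction. So with probability $1-O(m^{-3}\log m)$ there are $O(\log m)$ phases, all successful. They use at most $f(I)+O(\Delta\log m)$ bins.

By the crude estimate, the remaining items then need $O(\Delta\log(2\Delta))=O(\Delta\log m)$ bins in expectation. If some phase is unsuccessful, the same estimate bounds the expected total by $O(m\log m)$, which contributes $O(1)$. This proves the first statement of Theorem 1.3.

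### 7.2 The Lower Bound

For a large even $N$, take the large and small items of Section 6.2, now with $M^6$ small items of type $N$. There are no fillers and no cardinality constraint. The values serve only in the analysis.

Every exact cover $x$ of a set $S$ satisfies
$$8\|x\|=v(S)-c_j(S)+\sum_Cx_Cs_j(C).\tag{12}$$
Suppose that $A_N\ge4M$, and that $B_j\ge N/2$ and $g_j\le N/2$ for all $j$. Use the canonical masses for $P_j$ and $T_j$, and cover what remains of type $N$ by background configurations of four small items. For an index $j$ with $g_j=0$, the last sum in (12) vanishes, so this cover is optimal. With this solver, the non-background samples follow the chain of Section 6.3.

We check that the items of type $N$ do not run out too early. In each such step $\|x\|\le M+A_N/4\le A_N/2$. So each large item is packed with probability at least $2/A_N$, while $A_N$ decreases by at most $4$. Since $(1-2/A)^4\le1-4/A$ for $A\ge6$, the quantity $B\cdot A_N^{-1/4}$ is a supermartingale. It starts at $M^{-1/2}$. Hence the probability that $A_N$ falls below $4M$ during these steps, while a large item remains, is $O(M^{-1/4})$.

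By Lemma 6.1, $X^*$ therefore reaches $L^*$ with probability $1-o(1)$. In that case (12), applied to the final packing, shows that at least $(v(I)-2M+L^*)/8$ bins are used.

On the other hand, we can pack every large item with two small items, and the remaining items four to a bin. This gives $\mathrm{OPT}\le(v(I)-2M)/8+1$. Since $\mathrm{OPT}=\Theta(N^{18})$, the expected additive error is $\Omega(\log^2\mathrm{OPT})$. ∎
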